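# Can a Multi-objective Bandit Policy Serve Its Easiest Objective?

Claude

*Autonomous unpublished manuscript*

## Abstract

Guan and Xu showed that stochastic multi-objective bandits admit Pareto regret $O(K\log T/g^\dagger)$, where $g^\dagger$ is the gap of the easiest objective. We ask whether any objective, or any small set of objectives, can be promised this rate. Let $r_k$ be the smallest expected Pareto regret on a set of $k$ of the $d$ objectives, where the set may depend on the instance. Then $r_1$ is the smallest marginal regret and $r_d$ is Pareto regret. We prove three results.

First, with at least three arms, a policy that keeps $r_1$ uniformly below $T/2$ must follow one fixed objective, and the constant $1/2$ is sharp. Second, $r_k$ is governed by the $k$-th smallest gap $g_{(k)}$. With enough arms, its minimax order is $K\log T/g_{(k)}$, and it is $\sqrt{KT}$ if only the larger gaps are bounded below. Third, if the set may also depend on a public random seed, a bound on $g^\dagger$ alone gives the optimal orders $\sqrt T$ for $k=1$, $\log^2T$ for $k=2$, and $\log T$ for $k\ge3$, whenever $k<d$.

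## 1 Introduction

In a multi-objective bandit, each pull returns a vector of rewards. The coordinates often belong to different parties. In one benchmark of Guan and Xu [1], for example, each coordinate is a cohort of users. Performance is usually measured by Pareto regret [2], while each party cares about the expected regret on its own coordinate, called its marginal regret.

Guan and Xu [1] asked whether Pareto regret follows the smallest or the largest objective-wise gap, and proved that it follows the largest. This suggests that a learner can find the easiest objective and then serve it. Xu and Klabjan [3] had likewise proposed a burn-in period for choosing the coordinate with the best regret constant.

There is a difficulty with this reading. Take two arms with means $(3/4,1/4)$ and $(1/4,3/4)$. A policy that commits to each arm with probability one half has zero Pareto regret, yet both objectives have expected regret about $T/4$. One might hope to repair this by breaking ties between objectives more carefully. We therefore ask:

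> *Can a policy guarantee the easiest-objective rate to at least one objective? If not, how many objectives must be kept for that rate to hold?*

We show that **no tie-breaking rule works, and in the worst case all $d$ objectives must be kept.**

For one objective, the obstruction is a dictatorship theorem. With at least three arms, a policy that always protects some objective must protect the same one on all instances with positive enough gaps (Theorem 1). It then pays that objective's Lai–Robbins constant, however easy the others are (Corollary 2). For $k$ objectives, the attainable scale is exactly the $k$-th smallest gap (Theorem 3 and Proposition 5). The smallest gap and the largest gap, the two candidates weighed in [1], are thus the endpoints $k=1$ and $k=d$ of one hierarchy.

We then propose a method that avoids the obstruction. It draws public random weights and commits to any objective certified to be among the $k$ largest weighted gaps. The probability over the weights that $r_k$ exceeds $\lambda$ is of order at most $(\log T/\lambda)^{k/2}$ (Theorem 6). We prove that this tail cannot be improved (Theorem 4). As a result, $k=2$ is a critical case, with optimal regret $\Theta(\log^2T)$.

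## 2 Problem Formulation

There are $K\ge2$ arms, $d\ge2$ objectives and $T\ge K$ rounds. An instance $\nu$ gives each arm $a$ a distribution $\nu_a$ on $[0,1]^d$ with mean $\mu_a$. Pulling $a$ reveals an independent sample from $\nu_a$. A policy $\pi$ may randomize and may know $T$. Let $N_a(T)$ count the pulls of $a$, and call $p_a(\nu)=\mathbb E_\nu[N_a(T)]/T$ the *share* of $a$.

### 2.1 Pareto Regret on a Set of Objectives

For nonempty $J\subseteq[d]$, define

$$
\Delta_a^J=\max_{b\in[K]}\min_{j\in J}\big(\mu_b^{(j)}-\mu_a^{(j)}\big),
\qquad
R_T^J=\sum_a\Delta_a^J\,N_a(T).
$$

This is the Pareto regret of [2] when only the objectives in $J$ are counted. The case $J=[d]$ is ordinary Pareto regret, and $J=\{j\}$ is the marginal regret $R_T^{(j)}$. We study

$$
r_k(\pi,\nu)=\min_{|J|=k}\mathbb E_\nu\big[R_T^J\big].
$$

Enlarging $J$ can only decrease $\Delta_a^J$, so $r_1\ge\dots\ge r_d$. In particular, a bound on $r_k$ also bounds expected Pareto regret.

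The policy need not name the minimizing set. That set may depend on the instance, but not on the realized rewards. This is what makes $r_1$ a classical regret guarantee for one party.

### 2.2 Ordered Objective-Wise Gaps

As in [1], let $g_j$ be the difference between the two largest means on objective $j$. When $g_j>0$, write $a_j^\star$ for the best arm on $j$. Sort the gaps as

$$g_{(1)}\le g_{(2)}\le\dots\le g_{(d)}=g^\dagger .$$

For $1\le k<d$ and $0\le\gamma\le1/40$, let

$$
\mathcal C_k(\gamma)=\{\nu:\ g_{(k)}\ge\gamma,\ g_{(k+1)}\ge1/8\}.
$$

Every instance in this class has $g^\dagger\ge1/8$, so it is easy for ordinary Pareto regret.

**Public seeds.** A *seeded policy* draws $w$ independently of the rewards and then runs a policy $\pi_w$. We evaluate it by $\mathbb E_w[r_k(\pi_w,\nu)]$. The set $J$ may now depend on both the instance and the seed.

## 3 Methodology: Randomly Weighted Top-$k$ Certification

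Fix $1\le k<d$. The method gives objective $j$ the score $w_jg_j$, where $w_j$ is a random weight. It does not try to identify the highest score. It stops once some objective is known to have one of the $k$ highest scores, and commits to that objective's best arm.

**Algorithm 1.**

1. Set $\theta=2k+2\log(2d)$. Draw the seed $w_1,\dots,w_d$ independently, with $\Pr(w_j>t)=t^{-\theta}$ for $t\ge1$.
2. For $n=1,2,\dots$, until the horizon is reached:
   - Pull each arm once, and set $\beta_n=\sqrt{\log(dT)/n}$.
   - Let $\widehat g_j$ be the difference between the two largest empirical means on objective $j$.
   - Set $L_j=w_j(\widehat g_j-2\beta_n)$ and $U_j=w_j(\widehat g_j+2\beta_n)$.
   - If some $j$ has $L_j>U_i$ for at least $d-k$ objectives $i$, pull the current empirical best arm of one such $j$ in all remaining rounds.

**Remark (Comparison with existing algorithms).** The algorithm of [1] accepts the first objective with a certified best arm. Reward noise can make this any of the $d$ objectives. Algorithm 1 waits longer, so that with high probability the accepted objective lies in a set of size $k$ determined by $(\nu,w)$. It is slow only when the top $k+1$ scores nearly tie, and the weights make this unlikely.

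## 4 Theoretical Analyses

All proofs are in Appendix A.3.

### 4.1 Lower Bound Analysis

We begin with a single objective.

**Theorem 1 (Dictatorship).** *Let $K\ge3$, and suppose $\bar r:=\sup_\nu r_1(\pi,\nu)<T/2$. Then there is an objective $j^\circ$, independent of the instance, such that every $\nu$ with $g_{(1)}>2\bar r/T$ satisfies*

$$
\mathbb E_\nu\big[N_{a^\star_{j^\circ}}(T)\big]\ \ge\ T-\frac{r_1(\pi,\nu)}{g_{(1)}}\ >\ \frac T2 .
$$

*If, in addition, no other objective has best arm $a^\star_{j^\circ}$, then $r_1(\pi,\nu)=\mathbb E_\nu[R_T^{(j^\circ)}]$.*

**Remark (Both hypotheses are sharp).** Run MOSS [4] on objective 1 or objective 2, chosen by a fair coin. This gives $\bar r\le T/2+O(\sqrt{KT})$. The policy treats these two objectives symmetrically and ignores the rest, so it has no dictator.

For $K=2$ and $d=3$, pull each arm $n=\lceil T^{2/3}\rceil$ times and commit to the arm that wins on a majority of objectives. If some gap is at most $2\sqrt{\log T/n}$, that objective has regret $O(T^{2/3}\sqrt{\log T})$. Otherwise, Hoeffding's inequality gives regret $O(n)$ to each objective in the true majority. So with two arms, majority rule has $\bar r=o(T)$.

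Theorem 1 also gives a lower bound on individual instances. Below, $\mathrm{kl}$ is the Bernoulli relative entropy.

**Corollary 2.** *Let $K\ge3$ and let $\pi$ not depend on $T$. Suppose $\sup_\nu r_1(\pi,\nu)=o(T)$, and $r_1(\pi,\nu)=o(T^\alpha)$ for each $\nu$ and each $\alpha>0$. Then there is one objective $j^\circ$ such that*

$$
\liminf_{T\to\infty}\frac{r_1(\pi,\nu)}{\log T}
\ \ge\
\sum_{a\ne a^\star_{j^\circ}}
\frac{\Delta_a^{\{j^\circ\}}}{\mathrm{kl}\big(\mu_a^{(j^\circ)},\ \max_b\mu_b^{(j^\circ)}\big)}
$$

*for every instance with independent Bernoulli coordinates, means in $(0,1)$, and unique, pairwise distinct best arms $a_1^\star,\dots,a_d^\star$.*

KL-UCB [5] run on $j^\circ$ alone attains this bound. We next allow $k$ objectives.

**Theorem 3 (Gaps above $g_{(k)}$ do not help).** *Let $1\le k<d$ and $T\ge1600k^2K$. Fix any policy $\pi$.*

*(a) If $n=K-d-1\ge1$ and $\sqrt{n/T}\le\gamma\le1/40$, then*

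$$
\sup_{\nu\in\mathcal C_k(\gamma)}r_k(\pi,\nu)\ \ge\ \frac{n}{1000\,\gamma}\,\log\frac{eT\gamma^2}{n}.
$$

*(b) If $n=K-k-2\ge1$, then, however large $d$ is,*

$$
\sup_{\nu\in\mathcal C_k(0)}r_k(\pi,\nu)\ \ge\ \frac{\sqrt{nT}}{1000}.
$$

The hard instance in Theorem 3 depends on the policy, so a seed can move it. The next result bounds how much prior mass the hard instances must carry, and therefore applies to seeded policies too.

**Theorem 4 (Mass of hard instances).** *Let $1\le k<d$ and $K\ge2k+2$.*

*(a) There is a prior $\Pi$ on instances with $g^\dagger\ge1/(32(k+1))$ with the following property. For all $T\ge T_0(k)$, all policies $\pi$, and all $\lambda\in[\log T,\,T^{1/4}]$,*

$$
\Pi\{\nu:r_k(\pi,\nu)>\lambda\}\ \ge\ \frac{1}{(k+2)16^k}\Big(\frac{\log T}{\lambda}\Big)^{k/2}.
$$

*(b) For $k=1$ and each $T$, there is a prior on instances with $g^\dagger\ge1/32$ under which every policy has average $r_1$ at least $\sqrt T/8192$.*

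### 4.2 Upper Bound Analysis

Without a seed, it suffices to fix $k$ objectives in advance. This direction follows directly from known results.

**Proposition 5.** *If $g_{(k)}>0$, the algorithm of [1] run on any fixed $k$ objectives has*

$$r_k\le K+\frac{64K\log T}{g_{(k)}}+\frac{2Kk}{T^{2}}.$$

*MOSS run on one fixed objective has $r_k\le49\sqrt{KT}$ on every instance.*

With a seed, Algorithm 1 matches the tail exponent of Theorem 4.

**Theorem 6 (Finite-time bound for Algorithm 1).** *Let $1\le k<d$ and $g^\dagger>0$. Put $H=13000\,\theta^2K\log(dT)/(g^\dagger)^2$. For every $\lambda>0$,*

$$
\Pr_w\big(r_k(\pi_w,\nu)>\lambda\big)\le(H/\lambda)^{k/2}.
$$

*Consequently,*

$$
\mathbb E_w[r_k(\pi_w,\nu)]\le
\begin{cases}
2\sqrt{HT},&k=1,\\
H(1+\log T),&k=2,\\
3H,&k\ge3.
\end{cases}
$$

**Proof Intuition.** The results rest on three observations.

- At a fixed horizon, shares are continuous in the instance. A policy cannot move from one objective's best arm to another's without passing through mixtures.
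- A policy with small regret must avoid the best arms of hard objectives. If any $k$ objectives can be hard, a fixed-point argument gives an instance where play is spread over $k+1$ groups of arms. Every set of $k$ objectives finds one group dominated.
- Near such an instance, resolving a distance $u$ costs about $\log T/u^2$, and the affected region has volume about $u^k$. For $k=2$, every dyadic scale contributes equally, which produces the second logarithm.

Combining the lower and upper bounds gives the optimal rates.

**Corollary 7 (Minimax rates).** *Let $1\le k<d$ and $T\ge1600k^2K$.*

*(a) If $K\ge2d+2$, $0<\gamma\le1/40$ and $T\ge(K/\gamma^2)^2$, then the minimax value of $r_k$ over $\mathcal C_k(\gamma)$ is $\Theta(K\log T/\gamma)$.*

*(b) Let $K\ge2k+4$, and let $\mathcal F$ be a nonempty family of nonempty subsets of $[d]$. Consider the instances in which, for some $F\in\mathcal F$, every objective in $F$ has gap at least $1/8$. The minimax value of $r_k$ over these instances is $O(K\log T)$ if some set of $k$ objectives meets every member of $\mathcal F$. Otherwise it is $\Theta(\sqrt{KT})$.*

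*(c) Fix $K\ge2k+2$, $d$, and $0<g\le1/(32(k+1))$. As $T\to\infty$,*

$$
\inf_{\text{seeded policies}}\ \sup_{\nu:\,g^\dagger\ge g}\ \mathbb E_w[r_k(\pi_w,\nu)]=
\begin{cases}
\Theta(\sqrt T),&k=1,\\
\Theta(\log^2T),&k=2,\\
\Theta(\log T),&k\ge3.
\end{cases}
$$

The constants in (a) and (b) are universal. Part (c) is sharp in $T$; we do not determine its optimal dependence on $K$, $d$ and $g$.

**Remark (Comparison with the easiest-objective bound).** Take $\mathcal F$ to be the singletons, with $K\ge2d+2$. Over the class $g^\dagger\ge1/8$, Pareto regret is $O(K\log T)$ by [1]. Dropping just one objective, even one chosen with knowledge of the instance, raises the minimax rate to $\Theta(\sqrt{KT})$. The two results are consistent: the algorithm of [1] serves some objective on almost every run, but which one can vary between runs.

## A Technical Appendices

Appendix A.1 reviews related work, A.2 states the tools, and A.3 contains the proofs.

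### A.1 Related Work

**Stochastic multi-objective bandits.** The closest work is [1], which treats $k=d$ and supplies the first bound in Proposition 5. Its lower bound duplicates one scalar bandit across all coordinates. On those instances all gaps coincide, as do all the $r_k$, so they cannot separate the order statistics. Xu [7] studies balanced play over the Pareto set, a different goal.

**Adversarial multi-objective bandits.** Xu and Klabjan [3] control Pareto regret by following a fixed coordinate. Guan and Xu [6] show that an unknown coordinate with small loss does not improve the adversarial worst case. Their construction changes the rewards after an initial block. Our instances are i.i.d. and are easy for Pareto regret.

**Replicability.** Fixed-point arguments give lower bounds on list sizes in replicable learning [8, 9], and we borrow that approach. List-replicable bandits [10] limit the number of likely action sequences. Shared seeds were introduced for replicability in [11] and used for bandits in [12, 13]. We place no requirement on action sequences; the need for stability arises from the regret criterion itself. Lemma 10 adapts the memorylessness argument of [14] for exponential shifts.

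**Social choice and distributed computing.** The combinatorial step in Theorem 1 is the classical ultrafilter argument [15, 16]. Links between continuity and dictatorship go back to Chichilnisky [17]. Our contribution there is to derive the required independence property from a regret bound. The interval parametrization in Theorem 3 comes from cake cutting [18]. Corollary 7(b) resembles the criterion for $k$-set agreement against general adversaries [19].

### A.2 Additional Theoretical Results

**Lemma 8 (Standard comparisons).** *For any policy and any $[0,1]$-valued function $\zeta$ of the history,*

$$
|\mathbb E_\nu\zeta-\mathbb E_{\nu'}\zeta|\le T\max_a\mathrm{TV}(\nu_a,\nu_a'),\tag{1}
$$

$$
\sum_a\mathbb E_\nu[N_a(T)]\,\mathrm{KL}(\nu_a,\nu'_a)\ \ge\ \mathrm{kl}(\mathbb E_\nu\zeta,\mathbb E_{\nu'}\zeta)\ \ge\ \mathbb E_\nu\zeta\cdot\log\frac1{\mathbb E_{\nu'}\zeta}-\log2.\tag{2}
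$$

*Also, $2(p-q)^2\le\mathrm{kl}(p,q)$ always, and $\mathrm{kl}(p,q)\le5(p-q)^2$ when $q\in[3/8,5/8]$.*

Inequality (1) follows by coupling the two runs, and (2) is the fundamental inequality of [20]. The last two bounds are Pinsker's inequality and $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$. Every path or family of instances below is continuous in total variation, so its shares are continuous by (1).

**Lemma 9 (Two forms of Sperner's lemma).**

*(a) Let $\Sigma=\{x\in\mathbb R_+^{k+1}:\sum_cx_c=s\}$ with $s>0$. Let $q:\Sigma\to\mathbb R_+^{k+1}\setminus\{0\}$ be continuous, with $q_c(x)=0$ whenever $x_c=0$. Then all coordinates of $q(x)$ are equal for some $x$.*

*(b) Label a $k$-dimensional rectangular grid by $\{0,\dots,k\}$. Suppose that, for each $a\in[k]$, label $a$ is absent from the lowest layer in direction $a$, and label $0$ is absent from the highest layer in direction $a$. Then some cell has all $k+1$ labels among its vertices.*

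The last tool shows that the top scores in Algorithm 1 rarely crowd together.

**Lemma 10 (Spacing of scores).** *Let $g^\dagger>0$ and let $S_1\ge\dots\ge S_d$ be the sorted scores $w_jg_j$. Put $w_{\max}=\max_jw_j$ and $D=(S_1-S_{k+1})/w_{\max}$. For every $\epsilon>0$,*

$$\Pr(D\le\epsilon g^\dagger)\le(14\theta\epsilon)^k.$$

### A.3 Proofs

#### A.3.1 Proof of Lemma 9

(a) The sets $F_c=\{x:q_c(x)=\max_iq_i(x)\}$ are closed. Each $x$ lies in some $F_c$ with $x_c>0$. By the Knaster–Kuratowski–Mazurkiewicz lemma, they have a common point.

(b) Let $\phi_a$ be the piecewise multilinear interpolation of the indicator of label $a$. For $a\in[k]$, the function $\phi_a-\phi_0$ is nonpositive on the lower face in direction $a$ and nonnegative on the upper face. By the Poincaré–Miranda theorem, these $k$ functions have a common zero. There all the $\phi_a$ equal $1/(k+1)$, so a cell containing that point carries every label. ∎

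#### A.3.2 Proof of Lemma 10

We have $\mathbb E[w_j^{\theta/2}]=2$. Since $\theta\ge2k$ and $\theta\ge2\log(2d)$, Jensen's inequality gives

$$\mathbb E[w_{\max}^k]\le(2d)^{2k/\theta}\le e^k.$$

Hence $\Pr(w_{\max}\ge1/(2\epsilon))\le(2e\epsilon)^k$.

Let $E$ be the event that $D\le\epsilon g^\dagger$ and $w_{\max}<1/(2\epsilon)$. Since $S_1\ge g^\dagger$, on $E$ we have

$$
1-S_{k+1}/S_1\le\epsilon w_{\max}<1/2.\tag{3}
$$

If at most $k$ gaps are positive, then $S_{k+1}=0$ and $E$ is empty. Otherwise, the set $J$ of the $k$ top scores is almost surely unique.

Condition on $J$ and on $(w_i)_{i\notin J}$. This fixes $S_{k+1}$. The only remaining constraints are $w_i>t_i:=\max\{1,S_{k+1}/g_i\}$ for $i\in J$. Therefore the ratios $V_i=w_i/t_i$ are conditionally independent and have the original law of the weights, whose density is at most $\theta$.

Put $V=\max_{i\in J}V_i$ and $M=\max\{\max_{i\in J}t_i,\ \max_{i\notin J}w_i\}$. The conditioning fixes $M$, and

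$$M\le w_{\max}\le MV,\qquad S_1\ge VS_{k+1}.$$

On $E$, inequality (3) gives $V<2$ and $1-1/V\le\epsilon MV$. Thus $V-1\le4\epsilon M$, which has conditional probability at most $(4\theta\epsilon M)^k$. It follows that $\Pr(E)\le(4e\theta\epsilon)^k$. Finally, since $\theta\ge2$,

$$(2e\epsilon)^k+(4e\theta\epsilon)^k\le(5e\theta\epsilon)^k\le(14\theta\epsilon)^k.\qquad∎$$

#### A.3.3 Proof of Theorem 1

**A choice rule.** For $x\in[K]^d$, let $\nu_x$ have deterministic rewards $\mu_a^{(j)}=\mathbf 1\{a=x_j\}$. Then

$$r_1(\pi,\nu_x)=T\big(1-\max_jp_{x_j}(\nu_x)\big)<T/2.$$

So a unique arm $f(x)$ has share above $1/2$, and $f(x)\in\{x_1,\dots,x_d\}$.

**Independence.** Let $x$ and $x'$ differ only at objective $j$, and let $c\notin\{x_j,x'_j\}$. We join $\nu_x$ to $\nu_{x'}$ using Bernoulli rewards on objective $j$. First raise the mean of arm $x_j'$ from 0 to 1. Then lower the mean of arm $x_j$ from 1 to 0.

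Along this path, every objective has best mean 1. An objective $i$ with $x_i=c$ has expected regret $T(1-p_c)$. Every other objective gives arm $c$ mean zero, and so has expected regret at least $Tp_c$. Thus $p_c=1/2$ would force $r_1\ge T/2$. By continuity, $p_c-1/2$ keeps its sign, so $f(x)=c$ if and only if $f(x')=c$.

Repeating such changes shows that $\mathbf 1\{f(x)=c\}$ depends only on $S=\{j:x_j=c\}$. Denote it by $\chi_c(S)$.

**A dictator.** We have $\chi_c(\emptyset)=0$. Also, $\sum_c\chi_c(S_c)=1$ for every partition $(S_c)_{c\in[K]}$ of $[d]$, with empty parts allowed. Given arms $a\neq b$, choose a third arm $c$. Then

$$\chi_a(S)=1-\chi_c([d]\setminus S)=\chi_b(S).$$

So all the $\chi_c$ equal one function $\chi$. For disjoint $S$ and $S'$, partitions into three and two parts give

$$\chi(S)+\chi(S')=1-\chi\big([d]\setminus(S\cup S')\big)=\chi(S\cup S').$$

Since $\chi([d])=1$, exactly one $j^\circ$ has $\chi(\{j^\circ\})=1$. Additivity then gives $f(x)=x_{j^\circ}$ for all $x$.

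**General instances.** Let $\nu$ have $g:=g_{(1)}>2\bar r/T$, and put $x_j=a_j^\star$. Consider the arm-wise mixtures $\nu^s=(1-s)\nu+s\nu_x$ for $s\in[0,1]$. They have the same best arms as $\nu$, and all their gaps are at least $g$. If objective $j$ attains $r_1(\pi,\nu^s)$, then

$$
T\big(1-p_{x_j}(\nu^s)\big)\le r_1(\pi,\nu^s)/g<T/2.\tag{4}
$$

The disjoint, relatively open sets $\{s:p_a(\nu^s)>1/2\}$ therefore cover $[0,1]$. By connectedness, the majority arm is the same for all $s$, and at $s=1$ it is $x_{j^\circ}$.

At $s=0$, the minimizing objective $j$ thus has $x_j=x_{j^\circ}$, and (4) is the claimed bound. If no other objective shares this best arm, then $j=j^\circ$. ∎

#### A.3.4 Proof of Corollary 2

For large $T$, Theorem 1 gives a dictator $j_T$. Suppose $j_T\ne j_{T+1}$, and take $\nu_x$ with $x_{j_T}\ne x_{j_{T+1}}$. Two different arms would then each have $T-o(T)$ expected pulls by time $T+1$. This is impossible for large $T$, so $j_T$ is eventually a constant $j^\circ$.

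Fix $\nu$ as in the statement and write $a^\circ=a^\star_{j^\circ}$. By Theorem 1, $p_{a^\circ}(\nu)\to1$, and $r_1=\mathbb E_\nu[R_T^{(j^\circ)}]$ for large $T$.

We now use the change of measure of Lai and Robbins [21]. For $a\ne a^\circ$, form $\nu'$ by raising $\mu_a^{(j^\circ)}$ to some $q\in(\mu_{a^\circ}^{(j^\circ)},1)$. Under $\nu'$, arm $a^\circ$ is strictly suboptimal on every objective, so $p_{a^\circ}(\nu')=o(T^{\alpha-1})$. Applying (2) with $\zeta=N_{a^\circ}(T)/T$ gives

$$
\mathbb E_\nu[N_a(T)]\,\mathrm{kl}(\mu_a^{(j^\circ)},q)\ge(1-\alpha-o(1))\log T.
$$

Let $\alpha\downarrow0$ and $q\downarrow\mu_{a^\circ}^{(j^\circ)}$, multiply by the gaps, and sum over $a$. ∎

#### A.3.5 Proof of Theorem 3

In part (b), set $\gamma=\sqrt{n/T}\le1/40$. In both parts, put

$$s=\frac{T\gamma^2}{n}\ge1,\qquad B=\frac{n\log(es)}{1000\gamma}.$$

Since $\log(es)\le2\sqrt s$,

$$
B\le\frac{\gamma T}{500\sqrt s}=\frac{\sqrt{nT}}{500}\le\frac{T}{20000k}.\tag{5}
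$$

Suppose, for a contradiction, that $r_k\le B$ on the whole class. Expected Pareto regret is then also at most $B$ there. We first treat (a).

**The instances.** Let $\Sigma=\{x\in\mathbb R_+^{k+1}:\sum_cx_c=d+1\}$. A point $x$ cuts $[0,d+1]$ into consecutive intervals $I_c=[l_c,l_{c+1}]$ of lengths $x_c$, for $c=0,\dots,k$. For $j\in[d]$, define the continuous functions

$$
\delta_{c,j}=\big(\min\{j-l_c,\ l_{c+1}-j\}\big)_+,\qquad
\delta_j=\sum_c\delta_{c,j},\qquad
h_j=\min\{1,(4\delta_j-1)_+\}.
$$

Here $\delta_{c,j}>0$ exactly when $j$ is interior to $I_c$, and $\delta_j$ is the distance from $j$ to the nearest endpoint. Call $j$ *blocked* if $\delta_j<1/2$. Each of the $k$ cuts blocks at most one objective, and every unblocked objective has $h_j=1$.

The instance $\nu_x$ has the following arms, where $e_j$ is the $j$-th unit vector:

- $n$ *floor arms*, with reward $\mathrm{Bernoulli}(1/2)\cdot\mathbf 1$;
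- one *reference arm*, with reward $\mathrm{Bernoulli}(1/2+\gamma)\cdot\mathbf 1$;
- for each $j\in[d]$, a *specialist* $j$, with reward $\mathrm{Bernoulli}(1/2+2\gamma+h_j/4)\cdot e_j$.

Then $g_j=\gamma+h_j/4$, so $\nu_x\in\mathcal C_k(\gamma)$.

**Weak arms receive at most half the play.** Let $W$ consist of the floor arms, the reference arm, and the specialists with $h_j=0$. Suppose their total share under $\nu_x$ exceeds $1/2$.

Floor arms have Pareto gap at least $\gamma$. So some floor arm $b$ has

$$\mathbb E_{\nu_x}[N_b(T)]\le \frac{B}{n\gamma}\le \frac{T}{500}.$$

Form $\nu'$ by raising the Bernoulli parameter of $b$ to $1/2+\kappa\gamma$, with $\kappa\in\{3,5\}$ chosen as follows. If there is a blocked objective, fix one, say $j$, and choose $\kappa$ so that $|2\gamma+h_j/4-\kappa\gamma|\ge\gamma$. That objective then has gap at least $\gamma$. If none is blocked, take $\kappa=3$.

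Unblocked objectives keep gap at least $1/4-3\gamma\ge1/8$. So under $\nu'$ at most $k-1$ gaps are below $\gamma$, and at most $k$ are below $1/8$. Hence $\nu'\in\mathcal C_k(\gamma)$.

Let $\zeta$ be the fraction of rounds spent on $W\setminus\{b\}$. Then $\mathbb E_{\nu_x}\zeta\ge1/4$. Under $\nu'$, arm $b$ beats all these arms by at least $\gamma$ in every coordinate, so

$$\mathbb E_{\nu'}\zeta\le \frac{B}{\gamma T}\le\frac1{500\sqrt s}.$$

The laws of arm $b$ have relative entropy at most $125\gamma^2$. By (2),

$$
\frac18\log(es)=\frac{B}{n\gamma}\cdot125\gamma^2\ \ge\ \frac14\log(500\sqrt s)-\log2=\frac18\log s+\frac14\log\frac{500}{16},
$$

which is false. Therefore, for every $x$, the specialists with $h_j>0$ have total share at least $1/2$.

**A point that defeats every set.** Define

$$q_c(x)=\sum_{j=1}^d\min\{1,4\delta_{c,j}\}\,p_j(\nu_x),$$

where $p_j$ is the share of specialist $j$. This function is continuous and vanishes when $x_c=0$. Since $h_j>0$ implies $\delta_j>1/4$, we have $\sum_cq_c\ge1/2$. Lemma 9(a) gives a point $x$ with $q_c(x)\ge1/(2(k+1))$ for every $c$.

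Any set $J$ of $k$ objectives misses the interior of some $I_c$. The specialists counted in $q_c$ then have reward zero on all of $J$. Comparison with the reference arm shows that their $J$-gap is at least $1/2$. Thus $r_k(\pi,\nu_x)\ge T/(4(k+1))$, which exceeds $B$ by (5). This proves (a).

**Part (b).** Replace the specialists by $k+1$ arms $c=0,\dots,k$. Arm $c$ has independent Bernoulli coordinates with means $\min\{1,2\delta_{c,j}\}$. Let $W$ be the floor arms and the reference arm, and take $\kappa=3$.

Each unblocked objective has gap at least $3/8$ under both $\nu_x$ and $\nu'$, so both instances lie in $\mathcal C_k(0)$. The same change of measure gives $\sum_cp_c(\nu_x)\ge1/2$.

If $x_c=0$, arm $c$ always pays zero, so $p_c\le2B/T$. Apply Lemma 9(a) to $q_c=(p_c-2B/T)_+$, whose sum is at least $1/4$ by (5). This gives $x$ with $p_c\ge1/(4(k+1))$ for all $c$. For every $J$ of size $k$, one of these arms pays zero on all of $J$. Hence $r_k(\pi,\nu_x)\ge T/(8(k+1))>B$, a contradiction. ∎

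#### A.3.6 Proof of Theorem 4

**A cyclic family.** Let $m=k+1$. Types are residues modulo $m$, and objective $j$ has type $j\bmod m$. All types occur because $d\ge m$. Put

$$v_a^{(j)}=\frac12-\frac{(a-j)\bmod m}{2m},\qquad a=0,\dots,k.$$

For $x=(x_0,\dots,x_k)$ with $|x_a|\le1/(4m)$, the instance $\nu(x)$ has two arms of each type $a$. Both pay $v_a+\frac12Z\mathbf 1$ with $Z$ Bernoulli. The parameter of $Z$ is $1/2$ for the *leader* $a$, and $1/2-x_a$ for its *shadow* $a'$. Any remaining arms pay zero, and have gap at least $1/4$ for every $J$. We use three facts.

- **(F1)** An objective of type $a$ has gap $|x_a|/2$. Indeed, both type-$a$ means on it are at least $3/4-1/(8m)$, and all other means are at most $3/4-3/(8m)$.
- **(F2)** If $J$ has no objective of type $a$, both type-$a$ arms have $J$-gap at least $1/(4m)$. Indeed, $v_{a-1}^{(j)}-v_a^{(j)}=1/(2m)$ for every $j\in J$, so leader $a-1$ beats them by that much.
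- **(F3)** The worse arm of type $a$ has Pareto gap at least $|x_a|/2$.

**The prior for (a).** For $y\in[0,1]^k$, put $y_0=1-\max_{a\ge1}y_a$ and $x_a(y)=y_a^2/(4m)$ for $a=0,\dots,k$. Let $\nu_y=\nu(x(y))$, and let $\nu_{y,a}$ be the same instance with the sign of $x_a$ reversed.

The prior draws $y$ uniformly, then draws one of these $m+1$ instances uniformly. Some $y_a$ with $0\le a\le k$ is at least $1/2$, so (F1) gives $g^\dagger\ge1/(32m)$.

Call $y$ *bad* if one of its $m+1$ instances has $r_k>\lambda$. Set $n=\lceil15\sqrt{\lambda/\log T}\,\rceil$ and $u=1/n$. Then

$$
u\ge\frac1{16}\sqrt{\frac{\log T}\lambda},\qquad
\lambda u^2\le\frac{\log T}{225},\qquad
\frac\lambda{u^2}\le256\sqrt T.\tag{6}
$$

For $z\in[0,u)^k$, let $G_z=z+u\{1,\dots,n-2\}^k$. We claim that every $G_z$ contains a bad point. Integrating over $z$ then shows that the bad set has volume at least $u^k$. The required prior probability is therefore at least $u^k/(m+1)$, and (6) gives (a).

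**Labelling the grid.** Suppose $G_z$ has no bad point. Each $y\in G_z$ has $y_a\ge u$ for $a=0,\dots,k$. By (F3),

$$
\sum_ax_a(y)\,\mathbb E_{\nu_y}[N_{a'}(T)]\le2\lambda.\tag{7}
$$

Under $\nu_y$, every arm other than a leader has Pareto gap at least $u^2/(8m)$. The total share of these arms is at most

$$\frac{8m\lambda}{u^2T}\le\frac{2048m}{\sqrt T}\le\frac12$$

for $T\ge T_0(k)$. Label $y$ by a leader whose share is at least $1/(2m)$.

Let $y$ have label $a$. Suppose an instance $\nu'$ and a set $J$ satisfy $\mathbb E_{\nu'}[R_T^J]\le\lambda$, and leader $a$ has $J$-gap at least $u^2/(8m)$ under $\nu'$. Its share under $\nu'$ is then at most $2048m/\sqrt T$. Write $\mathcal K(\nu_y,\nu')$ for the left side of (2). For $T\ge T_0(k)$,

$$
\mathcal K(\nu_y,\nu')\ \ge\ \frac1{2m}\log\frac{\sqrt T}{2048m}-\log2\ \ge\ \frac{\log T}{5m}\ \ge\ \frac{45\lambda u^2}{m}.\tag{8}
$$

**Boundary labels.** Suppose $y$ has label $a$ and $y_a\le2u$. By (F3), inequality (8) applies to $\nu'=\nu_{y,a}$ with $J=[d]$. Only shadow $a'$ changes, so (7) gives

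$$
\mathcal K(\nu_y,\nu_{y,a})\le\frac{2\lambda}{x_a}\cdot5(2x_a)^2=40\lambda x_a\le\frac{40\lambda u^2}m.
$$

This contradicts (8). The lowest layer in direction $a$ has $y_a<2u$, and every highest layer has $y_0\le2u$. Hence Lemma 9(b) applies, and some cell carries all labels.

**A cell with all labels.** Take any vertex $\tilde y$ of this cell, and let $J$ attain $r_k(\pi,\nu_{\tilde y})$. Some type $a$ is absent from $J$. Let $y$ be a vertex of the cell with label $a$. By (F2), inequality (8) applies to $\nu'=\nu_{\tilde y}$.

For every $b=0,\dots,k$, we have $|y_b-\tilde y_b|\le u\le y_b$. Therefore

$$
\big(x_b(y)-x_b(\tilde y)\big)^2\le\Big(\frac{3uy_b}{4m}\Big)^2=\frac{9u^2}{4m}\,x_b(y).
$$

Only shadows differ between the two instances. By (7),

$$\mathcal K(\nu_y,\nu_{\tilde y})\le5\cdot\frac{9u^2}{4m}\cdot2\lambda=\frac{45\lambda u^2}{2m}.$$

This also contradicts (8), which proves the claim and part (a).

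**Part (b).** Take $m=2$ and $\epsilon=1/(32\sqrt T)$. The prior puts mass $1/2$ uniformly on the instances $\nu(t,1/8-t)$ for $t\in[0,1/8]$. It puts mass $1/8$ on each of the four instances $\nu(\pm\epsilon,1/8)$ and $\nu(1/8,\pm\epsilon)$. By (F1), all have $g^\dagger\ge1/32$.

By (2) and Pinsker's inequality, the total share of any set of arms is $2\sqrt T$-Lipschitz in $x$ for the supremum norm. Let $P(t)$ be the total share of the type-0 arms under $\nu(t,1/8-t)$.

*Case 1: $P(0)\ge1/4$.* One type-0 arm has share at least $1/8$. It is the worse type-0 arm in one of $\nu(\pm\epsilon,1/8)$, where its share is still at least $1/16$. By (F3), that instance has $r_1\ge T\epsilon/32=\sqrt T/1024$.

*Case 2: $P(1/8)\le3/4$.* One type-1 arm, together with the zero arms, has share at least $1/8$. The same argument gives $r_1\ge\sqrt T/1024$ on one of $\nu(1/8,\pm\epsilon)$.

*Case 3: $P(0)<1/4$ and $P(1/8)>3/4$.* Then $P(t)\in[1/4,3/4]$ on an interval of length at least $1/(4\sqrt T)$, which has prior mass at least $1/\sqrt T$. On this interval, (F2) and the gap of the zero arms give every objective expected regret at least $T/32$.

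In each case, the prior average of $r_1$ is at least $\sqrt T/8192$. ∎

#### A.3.7 Proof of Proposition 5

The finite-time theorem of [1] assumes rewards in $[0,1]^d$, $T\ge K\ge2$ and $g^\dagger>0$. It bounds expected Pareto regret by $K+64K\log T/g^\dagger+2KdT^{-2}$. Apply it to the coordinates in a fixed set $J$ of size $k$. Their largest gap is $\max_{j\in J}g_j\ge g_{(k)}$.

For the second claim, use $r_k\le r_1$ and the bound $49\sqrt{KT}$ for MOSS with rewards in $[0,1]$ [4]. ∎

#### A.3.8 Proof of Theorem 6

Fix the seed, and let $J$ be a set of $k$ objectives with the highest scores. Let $\Omega$ be the event that, for every arm, objective and $n\le T/K$, the mean of the first $n$ samples is within $\beta_n$ of its expectation. By Hoeffding's inequality,

$$\Pr(\Omega^c)\le2dT\cdot(dT)^{-2}\le1/T.$$

On $\Omega$, we have $|\widehat g_j-g_j|\le2\beta_n$, and so $L_j\le w_jg_j\le U_j$.

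**Regret after commitment.** Suppose the algorithm accepts $j$ on $\Omega$. Its score strictly exceeds at least $d-k$ others, so $j\in J$. Since $d-k\ge1$ and every $U_i$ is positive, we also have $\widehat g_j>2\beta_n$. The committed arm is therefore $a_j^\star$, whose $J$-gap is zero.

**Time to commitment.** On $\Omega$, the top objective has $L_j\ge S_1-4\beta_nw_{\max}$. Each of the $d-k$ objectives outside $J$ has $U_i\le S_{k+1}+4\beta_nw_{\max}$. So the algorithm commits no later than the first $n$ with $8\beta_n<D$. Since $D\le1$,

$$
r_k(\pi_w,\nu)\le K\Big(\frac{64\log(dT)}{D^2}+1\Big)+1\le\frac{66K\log(dT)}{D^2}.
$$

**Averaging over the seed.** Apply Lemma 10 with $\epsilon=\sqrt{66K\log(dT)/\lambda}\,/g^\dagger$. Since $14^2\cdot66\le13000$, this gives the tail bound. Integrating $\min\{1,(H/\lambda)^{k/2}\}$ over $0\le\lambda\le T$ gives the three bounds in expectation. ∎

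#### A.3.9 Proof of Corollary 7

(a) Here $n=K-d-1\ge K/2$ and $T\gamma^2/n\ge\sqrt T$. Combine Theorem 3(a) with Proposition 5.

(b) If a set $J$ of size $k$ meets every member of $\mathcal F$, then $\max_{j\in J}g_j\ge1/8$ throughout the class. Running the algorithm of [1] on $J$ gives $O(K\log T)$.

Otherwise, every set of $k$ objectives is disjoint from some member of $\mathcal F$. An instance in $\mathcal C_k(0)$ has at most $k$ gaps below $1/8$, so it belongs to the class. Theorem 3(b), with $n\ge K/2$, gives $\Omega(\sqrt{KT})$, and MOSS matches it.

(c) Theorem 6 gives the upper bounds. For the lower bounds, apply Theorem 4 to each $\pi_w$ and exchange the averages over the seed and the prior. For $k=1$, use part (b). For $k\ge3$, use part (a) with $\lambda=\log T$. For $k=2$, integrating part (a) gives

$$
\int r_2(\pi_w,\nu)\,d\Pi(\nu)\ \ge\ \frac{\log T}{1024}\int_{\log T}^{T^{1/4}}\frac{d\lambda}{\lambda}=\Omega(\log^2T).\qquad∎
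$$
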